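# Sharp Actuation-Rate Limits for Sub-Poissonian In-Silico Control of Large Cell Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduction of protein variability in $N$ cells sharing the same transcription and mRNA degradation inputs is considered. The moment equations of Briat and Khammash, which describe an infinite population, keep the stationary Fano factor above one. It is determined here how far this limit can be improved as $N\to\infty$. The controller may observe every molecule, but the mRNA load is bounded and the mRNA degradation rate lies between a fixed basal value and a ceiling $U$. Let $k$ and $\gamma$ be the translation and protein degradation rates. For $U=O(\sqrt{N/\log N})$, the open-loop excess $k/(\gamma+U)$ over the Poisson level is shown to be asymptotically optimal. For $N^{1/2+\delta}\le U\le e^{o(N)}$, the optimal Fano factor is $1-(1+o(1))\sqrt{2k\log(U/\sqrt N)/(\gamma N)}$, and relays on the mRNA–protein covariance attain the constant. A fixed reduction below one requires exponentially large $U$. The exact exponent needed to maintain any ultra-log-concave protein distribution with mass at zero is also obtained.

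## 1 Introduction

In-silico population control uses a computer to measure a population of cells and to apply one input, such as light, to all of them [3]. Briat and Khammash [1, 2] studied this problem for the two-stage model of gene expression, with the transcription rate $u_1$ and the mRNA degradation rate $u_2$ as inputs. At an equilibrium of their moment equations, the protein Fano factor is

$$F=1+\frac{k}{\gamma+u_2}>1. \tag{1}$$

They concluded that the Poisson level $F=1$ is a limitation that no choice of controller removes.

The moment equations describe infinitely many cells. In a finite population, the mRNAs are sometimes located, by chance, in cells that are short of protein. A controller can renew the mRNAs quickly until this happens and then slow down, in the manner of Maxwell's demon. The question is how much can be gained in this way, or in any other, when $u_2\le U$.

Earlier work does not appear to answer it. Feedback inside each cell can reduce the variance [4], subject to information-theoretic limits [5] and to trade-offs between species [6]. Those results do not treat a shared, rate-limited actuator. Control of many identical agents by a common action is studied in [7, 8, 9], where the question is whether all agents can eventually be synchronized.

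The results below come in two parts. Both are asymptotic in $N$, and both assume a positive basal degradation rate and a fixed bound on the population average of the mRNA count. The leading terms depend on neither of these two constants.

The first part concerns the smallest stationary Fano factor $F_N^*$ at a prescribed mean, over all causal controllers. Theorem 7 gives, for any fixed $\delta>0$,

$$F_N^*-1\sim\begin{cases}\dfrac{k}{\gamma+U}, & U=O(\sqrt{N/\log N}),\\[3mm] -\sqrt{\dfrac{2k}{\gamma N}\log\dfrac{U}{\sqrt N}}, & N^{1/2+\delta}\le U\le e^{o(N)}.\end{cases}$$

Thus (1) remains optimal for slow actuators even with complete information, and the Poisson level is crossed at $U=N^{1/2+o(1)}$.

The second part concerns the whole protein distribution. Let $\nu$ be an ultra-log-concave law with mean $\mu$ and $\nu_0>0$. Theorems 8 and 9 show that the critical ceiling for maintaining $\nu$ is $U=e^{N\rho(\nu)+o(N)}$, where

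$$\rho(\nu)=\frac{\gamma}{k}\sum_{n\ge1}n\nu_n\log\frac{n\nu_n}{\mu\nu_{n-1}}. \tag{2}$$

This class contains the binomial laws, whose Fano factors fill the interval $(0,1)$.

Several tools are borrowed. The lower bounds use the generating-function martingale of the $M/M/\infty$ queue and its integral over the parameter [10, Ch. 6]. The new difficulty is that the weights in this martingale depend on the protein counts, which the mRNAs themselves change. The controllers are analyzed by the generator form of Stein's method [11]. The sum in (2) is the one in Wu's modified logarithmic Sobolev inequality [12].

**Outline.** Section 2 defines the model and proves two general lemmas. Section 3 treats the variance and Section 4 the distribution.

**Notations.** A bar denotes an average over cells, as in $\overline{Mf(P)}=N^{-1}\sum_iM_if(P_i)$. We write $x^\pm=\max\{\pm x,0\}$ and $x\wedge y=\min\{x,y\}$. Limits are taken along any sequence with $N\to\infty$, and estimates are for large $N$. The positive constants $C,c$ may depend on fixed parameters, but not on $N$, $U$ or the controller.

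## 2 Preliminaries on finite populations

### 2.1 The model

Cell $i$ contains $M_i$ mRNAs and $P_i$ proteins. The generator is $\mathcal L=\mathcal L_u+\mathcal L_p$, where

$$\begin{aligned}\mathcal L_uf&=\sum_i u_1[f(M+e_i,P)-f]+\sum_i u_2M_i[f(M-e_i,P)-f],\\ \mathcal L_pf&=\sum_i kM_i[f(M,P+e_i)-f]+\sum_i\gamma P_i[f(M,P-e_i)-f].\end{aligned}$$

Let $K=\sum_iM_i$. Let $N_n$ be the number of cells with $n$ proteins, and $K_n$ the number of mRNAs in those cells.

Fix $k,\gamma,\mu,u_0>0$, put $m=\gamma\mu/k$, and fix $\kappa>m$. The ceiling $U\ge\max\{1,u_0\}$ may depend on $N$. Throughout,

$$\ell=\log(NU),\qquad \lambda=\big(\log(U/\sqrt N)\big)^+,\qquad C_0=2k\kappa/\gamma .$$

A controller is *admissible* if:

- its inputs are predictable functions of the whole history, possibly randomized;
- $u_0\le u_2\le U$;
- $u_1\ge0$ is bounded by some constant, which may depend on $N$, and $u_1=0$ when $K=\lfloor\kappa N\rfloor$.

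The cells start empty. Then $\overline M\le\kappa$, and $\sum_iP_i$ is dominated by a Poisson variable of mean $k\kappa N/\gamma$. The laws of $(M,P,u_1,u_2)$ averaged over $[0,T]$ are therefore tight. Any limit point as $T\to\infty$ is called a *stationary regime*, with probability $\mathbb P$ and expectation $\mathbb E$. Dynkin's formula gives

$$\mathbb E[\mathcal Lf]=0 \tag{3}$$

for every $f$ of polynomial growth.

Define

$$S=\frac{1}{N-1}\sum_i(P_i-\overline P)^2,\qquad Y=\sum_iM_i(P_i-\overline P),\qquad Q=\sum_i(M_i-\overline M)^2 .$$

For a regime with $\mathbb E\overline P=\mu$, the Fano factor is $F=\mathbb ES/\mu$. Its infimum over all such regimes is $F_N^*$. Applying (3) to $\overline P$, $S$ and $Y$ gives $\mathbb E\overline M=m$ and

$$F=1+\frac{\mathbb EY}{m(N-1)}, \tag{4}$$

$$(\gamma+U)\,\mathbb EY=k\,\mathbb EQ+\mathbb E[(U-u_2)Y]. \tag{5}$$

### 2.2 Selection of mRNA configurations

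Let $\mathrm{Mult}_n$ be the law of $M$ when $n$ mRNAs are placed independently and uniformly in the cells.

**Lemma 1.** *For every stationary regime and every set $\mathcal B$,*

$$\mathbb P(M\in\mathcal B)\le\frac{U}{u_0}\sum_{n\le\kappa N}\mathrm{Mult}_n(\mathcal B). \tag{6}$$

*Moreover, $\mathbb P(\max_iM_i>20\ell)=O(N^{-10})$ and $\mathbb P(\overline P>C_0)\le e^{-cN}$.*

*Proof.* Let $B(t)=\int_0^tu_2$ and $\tau_\beta=B^{-1}(\beta)$. Construct the process by giving each new mRNA an independent uniform cell index and an independent unit exponential mark. The mRNA is degraded once $B$ has increased by its mark.

Whether an mRNA is present at time $\tau_\beta$ is decided by its mark and the value of $B$ at its birth. Its index is independent of these and of all earlier births, indices and marks. By Doob's optional skipping argument, the indices present at $\tau_\beta$, in order of birth, form an initial segment of an i.i.d. uniform sequence. A union bound over the length of this segment bounds the probability of $M(\tau_\beta)\in\mathcal B$ by the sum in (6). Now use

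$$\int_0^T\mathbf 1_{\mathcal B}(M(t))\,dt\le\frac1{u_0}\int_0^{UT}\mathbf 1_{\mathcal B}(M(\tau_\beta))\,d\beta .$$

The last two claims follow from $\mathrm{Mult}_n(\max_iM_i\ge x)\le CNe^{-x}$ and from the Poisson domination. ◇

### 2.3 Relay controllers

Given a set $\mathcal H$ of states, a rate $v\in[u_0,U]$ and $m'\in(0,\kappa)$, the associated *relay* is

$$u_2=\begin{cases}v&\text{on }\mathcal H,\\ U&\text{otherwise,}\end{cases}\qquad u_1=m'u_2\,\mathbf 1\{K<\lfloor\kappa N\rfloor\}.$$

The closed loop is an irreducible Markov chain with a unique stationary regime. We have $\mathcal L_u=u_2\mathcal L_0$, where $\mathcal L_0$ acts on $M$ alone. The invariant law $\pi$ of $\mathcal L_0$ is that of $N$ independent Poisson$(m')$ variables conditioned on $K\le\kappa N$. We write $\pi\zeta$ for the $\pi$-average of $\zeta(\cdot,P)$ with $P$ fixed.

**Lemma 2.** *Suppose that $0\le\zeta\le1$ and $|\zeta(M,P\pm e_i)-\zeta(M,P)|\le b(M_i+1)$. Then, for every relay,*

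$$\big|\mathbb E[u_2(\zeta-\pi\zeta)]\big|\le C(1+bN\ell^2).$$

*Proof.* Under $\mathcal L_0$, the total $K$ is a birth–death chain. Two copies can be coupled monotonically with expected difference at most $\kappa Ne^{-t}$. Unless an initial mRNA survives, which has probability at most $\kappa Ne^{-t}$, the cell indices are independent and uniform given $K$. Hence

$$|e^{\ell\mathcal L_0}\zeta-\pi\zeta|\le2\kappa Ne^{-\ell}=2\kappa/U.$$

Let $f=\int_0^\ell e^{t\mathcal L_0}\zeta\,dt$. Then $\mathcal L_uf=u_2(\pi\zeta-\zeta)+O(1)$. Since $e^{t\mathcal L_0}M_i\le M_i+m'$, a jump of $P_i$ changes $f$ by at most $b\ell(M_i+m'+1)$. Lemma 1 gives $\mathbb E|\mathcal L_pf|\le CbN\ell^2$, and (3) concludes. ◇

## 3 Variance control with subexponential rates

In this section $\log U=o(N)$, so that $\varepsilon:=\sqrt{\ell/N}\to0$.

### 3.1 Preliminary results

**Lemma 3.** *For each $\eta\in(0,1)$ there is an integer $A$ such that, in every stationary regime, the event $\mathcal G$ defined by*

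$$\overline P\le C_0,\qquad \max_iM_i\le20\ell,\qquad \sum_iM_i(M_i\wedge A)\ge K(\overline M+1-\eta),\qquad \overline{(P-A)^+}\le\eta$$

*has probability $1-O(N^{-10})$.*

*Proof.* Lemma 1 covers the first two conditions. The other two become weaker as $A$ grows. We use McDiarmid's inequality [13]: if a function of $n$ independent variables changes by at most $d$ when one variable changes, it deviates from its mean by $t$ with probability at most $2e^{-2t^2/(nd^2)}$.

The third condition is automatic when $\overline M\le\eta$. Under $\mathrm{Mult}_n$ with $\eta N\le n\le\kappa N$, its left side has mean at least $n(1+(n-1)/N)-CN/A$, and one can take $d=2A$. For large $A$, it thus fails with probability at most $e^{-cN}$. By (6) and $\log U=o(N)$, a bound of the same form holds under $\mathbb P$.

Put $\eta_1=\gamma\eta/(8k)$. The same argument gives an $A_1$ such that $\overline{(M-A_1)^+}\le\eta_1$ except with probability $e^{-cN}$. Take $A\ge A_1C_0/\eta_1$, and let $T=\sum_i(P_i-A)^+$. This variable has unit jumps and decreases at rate at least $\gamma T$. It increases at rate at most $k\kappa N$ always. Except with probability $e^{-cN}$, it increases at rate at most

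$$kN(\eta_1+A_1\overline P/A)\le\gamma\eta N/4.$$

Applying (3) to $\mathbf 1\{T>j\}$ gives

$$\mathbb P(T=j+1)\le\tfrac12\mathbb P(T=j)+Ce^{-cN}\qquad(j\ge\eta N/2).$$

So $\mathbb P(\eta N<T\le C_0N)$ is exponentially small. Finally, $T>C_0N$ implies $\overline P>C_0$. ◇

### 3.2 Fundamental limitations

Consider a sequence of regimes with $\mathbb E\overline P=\mu$ and $F\le1+k/\gamma$. Take $\mathcal G$ with $\eta=k/(4k+8\gamma)$. For fixed $\vartheta>0$, set

$$\theta=\vartheta\varepsilon,\qquad w_i=\frac{e^{-\theta P_i}}{\overline{e^{-\theta P}}},\qquad G_s=\prod_i(1-s+sw_i)^{M_i}\quad(0\le s\le1).$$

The likelihood ratio $G_1$ is large when the mRNAs lie in cells with few proteins. The next lemma says that no controller keeps its logarithm much above $\lambda$ while mRNA is abundant.

**Lemma 4.** *Let $Z_\vartheta=(\log G_1-\lambda)^+\mathbf 1_{\mathcal G}$. For all fixed $\vartheta,\delta>0$,*

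$$\mathbb EZ_\vartheta\le\ell+o(\ell),\qquad \mathbb E[Z_\vartheta;\ \overline M\ge\delta]=o(\ell).$$

*Proof.* Let $D=1+\sqrt\varepsilon\,\ell=o(\ell)$ and $z_s=\log G_s-\lambda$. Define

$$H(z)=\int_{-\infty}^z\min\{e^x,e^{x/D},\varepsilon^{-2}\}\,dx,\qquad \Psi=\int_{N^{-2}}^1H(z_s)\,\frac{ds}{s}.$$

For each $N$, the function $\Psi$ is bounded. We estimate $\mathcal L\Psi$.

**Step 1. The inputs.** Since $\overline w=1$, transcription contributes nothing to the drift of $G_s$. Degradation gives

$$\mathcal L_uG_s=-u_2\,s\,\partial_sG_s. \tag{7}$$

As $e^{-z}H'(z)$ is nonincreasing, $H(z_s)$ is a concave function of $G_s$. Hence $\mathcal L_uH(z_s)\le-u_2s\,\partial_sH(z_s)$. Also $w_i\le N$, so $G_{N^{-2}}\le e^\kappa$. Using $0\le H(z)\le e^z$, we obtain

$$\mathcal L_u\Psi\le u_2H(z_{N^{-2}})\le Ue^{\kappa-\lambda}\le e^\kappa\sqrt N. \tag{8}$$

**Step 2. The protein jumps.** By Jensen's inequality, $w_i\le e^{\theta(\overline P-P_i)}$. Thus $w_i\le1+o(1)$ uniformly on $\mathcal G$. Put

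$$\omega_i=\frac{w_i}{1-s+sw_i},\qquad W=\sum_iM_i\omega_i ,$$

and note that $\omega_i$ lies between $w_i$ and $1$. Treating $P_i$ as a real variable,

$$\partial z_s/\partial P_i=-s\theta\,(M_i\omega_i-w_iW/N).$$

Changing $P_i$ by at most one multiplies each $w_j$ and $\omega_j$ by a factor in $[e^{-\theta},e^\theta]$. On $\mathcal G$, the protein jumps of $z_s$ are therefore $O(\theta\ell)=o(D)$. Up to factors $1+o(1)$, the positive and negative contributions to its drift are $s\theta\Pi^+$ and $s\theta\Pi^-$, where

$$\Pi^+=\gamma\sum_iM_i\omega_iP_i+kW\,\overline{Mw},\qquad \Pi^-=k\sum_iM_i^2\omega_i+\gamma W\,\overline{Pw}.$$

We have $H'\le e^2$ on $(-\infty,2D]$, and $\log H'$ is $1/D$-Lipschitz on $[0,\infty)$. On $\mathcal G$, uniformly in $s$, it follows that

$$\mathcal L_pH(z_s)\le\begin{cases}Cs\theta\,\big(N+\sum_iM_iP_i\big),&z_s<D,\\[1mm] s\theta H'(z_s)\big[(1+o(1))\Pi^+-(1-o(1))\Pi^-\big],&z_s\ge D.\end{cases} \tag{9}$$

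**Step 3. The drift is negative when $z_s\ge D$.** In this case $G_s\ge1$, and $\log(1+x)\le x$ gives $\sum_iM_iw_i\ge K$. Together with $w_i\le1+o(1)$, this yields

$$\sum_iM_i|\omega_i-1|\le\sum_iM_i|w_i-1|=o(K).$$

In particular, $W=(1+o(1))K$. By the third condition in $\mathcal G$,

$$\sum_iM_i^2\omega_i\ge\sum_iM_i(M_i\wedge A)\omega_i\ge K(\overline M+1-\eta-o(1)).$$

The function $g(y)=\log(1-s+se^y)$ is convex and vanishes at zero, so $g(y)\le yg'(y)$. Therefore

$$0\le\log G_s\le s\sum_iM_i\omega_i\log w_i\le s\theta\sum_iM_i\omega_i(\overline P-P_i),$$

which means that $\sum_iM_i\omega_iP_i\le W\overline P$. By the fourth condition in $\mathcal G$,

$$\overline{Pw}\ge e^{-2A\theta}\,\overline{P\mathbf 1\{P\le2A\}}\ge\overline P-2\eta-o(1).$$

Collecting these estimates,

$$\Pi^+\le K\big(\gamma\overline P+k\overline M+o(1)\big),\qquad \Pi^-\ge K\big(\gamma\overline P+k\overline M+\tfrac34k-o(1)\big).$$

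The bracket in (9) is thus at most $-kK/2$.

**Step 4. Stationarity.** In every state, a protein jump changes $z_s$ by at most $\theta K$. Hence $|\mathcal L_p\Psi|\le CN^3(1+\overline P)\log N$, and the complement of $\mathcal G$ contributes $o(1)$ to $\mathbb E\mathcal L_p\Psi$. By (4), $\mathbb E\sum_iM_iP_i\le CN$. Since $\sqrt N\le C\theta N$, relations (3), (8) and (9) give

$$\int_{N^{-2}}^1\mathbb E[KH'(z_s);\ z_s\ge D,\ \mathcal G]\,ds\le CN.$$

Let $\sigma=\sqrt{D/\ell}$, so that $\varepsilon^{1/4}\le\sigma\to0$. Choose $s\in[1-\sigma,1]$ for which the integrand is at most $CN/\sigma$. Put $z^\dagger=D\log\varepsilon^{-2}$, and note that $z^\dagger\le\ell+o(\ell)$.

On $\mathcal G$ we have $z_s\le C_0\theta K$. Since $H'=\varepsilon^{-2}$ above $z^\dagger$,

$$\mathbb E[z_s;\ z_s\ge z^\dagger,\ \mathcal G]\le C\theta\varepsilon^2N/\sigma=o(\ell).$$

Since $z\le DH'(z)$ on $[D,z^\dagger]$,

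$$\mathbb E[z_s;\ D\le z_s\le z^\dagger,\ \overline M\ge\delta,\ \mathcal G]\le CD/(\sigma\delta)=o(\ell).$$

Both claims therefore hold for $z_s^+\mathbf 1_{\mathcal G}$. Finally, $G_s\ge G_1^s$, so $(\log G_1-\lambda)^+\le z_s^+/s+o(\ell)$. ◇

**Proposition 5.** *If $\log U=o(N)$, every sequence of regimes with $\mathbb E\overline P=\mu$ and $F\le1+k/\gamma$ satisfies*

$$\mathbb EY^-\le\sqrt{2mN\lambda\,\mathbb ES}+o(\sqrt{N\ell}).$$

*Proof.* Since $P_i\ge0$, Taylor's formula gives

$$\log G_1=-\theta Y-K\log\overline{e^{-\theta(P-\overline P)}}\ge-\theta Y-\tfrac12\theta^2e^{\theta\overline P}KS.$$

Put $y=Y^-/\sqrt{N\ell}$, $X=\overline MS$ and $r=\lambda/\ell\in[0,1]$. On $\mathcal G$,

$$y\le(1+o(1))\frac{\vartheta X}{2}+\frac{r+Z_\vartheta/\ell}{\vartheta}. \tag{10}$$

The complement of $\mathcal G$ is negligible because $Y^-\le\kappa N\overline P$.

Fix $\delta\in(0,1)$. On $\{\overline M<\delta\}$, take $\vartheta=\delta^{-1/2}$. By Lemma 4, this event contributes at most $\sqrt\delta\,(\mathbb ES/2+2)+o(1)$ to $\mathbb Ey$.

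On $\{\overline M\ge\delta\}$, minimize (10) over a finite grid $\Theta\subset[\delta,2/\delta]$ that contains both endpoints. If the grid is fine enough,

$$\min_{\vartheta\in\Theta}\Big(\frac{\vartheta X}{2}+\frac r\vartheta\Big)\le\sqrt{2rX}+\delta(1+X)\qquad(X\ge0,\ 0\le r\le1).$$

To see this, take the grid point closest to $\sqrt{2r/X}$. By Lemma 4, the finitely many terms $Z_\vartheta/\ell$ contribute $o(1)$ on this event. The Cauchy–Schwarz inequality now gives

$$\mathbb Ey\le\sqrt{2rm\,\mathbb ES}+C\sqrt\delta+o(1),$$

with $C$ independent of $\delta$. Let $\delta\to0$. ◇

### 3.3 A matching controller

The constant in Proposition 5 is attained by measuring one empirical moment, the covariance $Y/N$.

**Proposition 6.** *Let $N^{1/2+\delta}\le U\le e^{o(N)}$ for a fixed $\delta>0$, and fix $\eta\in(0,1)$. Consider the relay with*

$$\mathcal H=\{Y\le-y_*\},\qquad y_*=\sqrt{2(1-\eta)m\mu N\lambda},\qquad v=\sqrt N\,\ell^2 .$$

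*There is a choice $m'=m+o(1)$ for which $\mathbb E\overline P=\mu$ and $\mathbb EY\le-(1-o(1))y_*$.*

*Proof.* Here $\lambda\le\ell\le C\lambda$, so $v/U=\ell^2e^{-\lambda}\to0$.

**Step 1. The mean.** For $0\le\varphi\le1$, let $X=\overline{(M-m')\varphi(P)}$. Fix $t>0$ and apply Lemma 2 to $\zeta=1\wedge(|X|-t)^+$, with $b=C/N$. Chernoff's bound gives $\pi\zeta\le e^{-cN}$, so

$$v\,\mathbb E\zeta\le Ue^{-cN}+C\ell^2.$$

As $|X|\le2\kappa$, it follows that

$$\mathbb E\big|\overline{(M-m')\varphi(P)}\big|\to0, \tag{11}$$

uniformly in $\varphi$ and in $m'$ near $m$. In particular, $\mathbb E\overline M=m'+o(1)$. The stationary law is continuous in $m'$, by tightness and uniqueness. We can therefore choose $m'\to m$ with $\mathbb E\overline M=m$, that is, with $\mathbb E\overline P=\mu$.

**Step 2. The protein histogram.** For $s\in[0,1]$, let $\xi(s)=e^{\mu s}\,\overline{(1-s)^P}-1$. Then

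$$\mathcal L\xi=-\gamma s\,\xi'(s)-kse^{\mu s}\,\overline{(M-m)(1-s)^P},$$

and the jumps of $\xi$ are $O(s/N)$. Apply (3) to $\xi^2$ and use (11). This gives $\frac{d}{ds}\mathbb E\xi(s)^2=o(1)$, uniformly in $s$. Since $\xi(0)=0$, we get $\xi(s)\to0$ in probability. Hence $N_n/N\to p_n:=e^{-\mu}\mu^n/n!$ in probability for each $n$. Because $\mathbb E\overline P=\mu$, also $\overline P\to\mu$ in probability.

Lemma 1 gives $\mathbb EQ\le CN\ell$. By (5),

$$\mathbb EY\le o(\sqrt N)-(1-o(1))\,y_*\,\mathbb P(\mathcal H). \tag{12}$$

By (4), $\mathbb ES$ is then bounded. There is thus a set $\mathcal T$ of protein configurations, of probability $1-o(1)$, on which $S\le\sqrt\ell$ and each of the above convergences is uniform. It remains to prove that $\mathbb P(\mathcal H)\to1$.

**Step 3. The chance of a favorable configuration.** Fix $P\in\mathcal T$ and let the $M_i$ be independent Poisson$(m')$. Then

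$$Y=\sum_n(n-\overline P)(K_n-m'N_n)$$

is a sum of independent centered terms. Let $\sigma_A^2=\sum_{n\le A}p_n(n-\mu)^2$, which tends to $\mu$ as $A\to\infty$. Choose fixed $A$ and $t>1$ with $t^2(1-\eta)\mu/\sigma_A^2<1-\eta/2$.

For each $n\le A$, require $K_n-m'N_n$ to lie within $\sqrt N$ of $-ty_*p_n(n-\mu)/\sigma_A^2$. By Stirling's formula, this has probability

$$\exp\Big(-\frac{t^2y_*^2}{2mN\sigma_A^2}+o(\ell)\Big),$$

and it makes the terms with $n\le A$ add up to $-(t+o(1))y_*$. The remaining sum has variance at most $m'NS=o(y_*^2)$, so it is $o(y_*)$ with probability at least $1/2$. Conditioning on $K\le\kappa N$ changes probabilities by at most $e^{-cN}$. Therefore

$$\pi(Y\le-y_*-\sqrt N)\ge e^{-(1-\eta/2)\lambda}\qquad(P\in\mathcal T).$$

**Step 4. Conclusion.** Apply Lemma 2 to $\zeta=1\wedge\big((-Y-y_*)^+/\sqrt N\big)$, with $b=C/\sqrt N$. This function vanishes outside $\mathcal H$, so $\mathbb E[u_2\zeta]\le v$. Hence

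$$Ue^{-(1-\eta/2)\lambda}\,\mathbb P(\mathcal H^c,\ P\in\mathcal T)\le C\sqrt N\ell^2.$$

As $U=\sqrt Ne^\lambda$, the probability on the left is $O(\ell^2e^{-\eta\lambda/2})=o(1)$. Now use (12). ◇

### 3.4 Main result

**Theorem 7.** *Fix $k,\gamma,\mu,u_0>0$ and $\kappa>\gamma\mu/k$. Over admissible controllers, the following hold as $N\to\infty$.*

*(a) If $U=O(\sqrt{N/\log N})$, then*

$$F_N^*=1+(1+o(1))\,\frac{k}{\gamma+U}.$$

*(b) If $N^{1/2+\delta}\le U\le e^{o(N)}$ for a fixed $\delta>0$, then*

$$F_N^*=1-(1+o(1))\sqrt{\frac{2k}{\gamma N}\log\frac{U}{\sqrt N}}.$$

*(c) For each $\delta>0$ there is $c>0$ such that, for large $N$, $F_N^*\le1-\delta$ implies $U\ge e^{cN}$.*

*Proof.* (a) Take the relay with $\mathcal H=\emptyset$ and tune $m'$ to the mean. Given $K$, the vector $M$ is multinomial, so $\mathbb EQ=m(N-1)$. By (4) and (5), $F=1+k/(\gamma+U)$.

For any regime that does at least as well, Proposition 5 applies with $\lambda=0$ and gives $U\,\mathbb EY^-=o(N)$. On $\mathcal G$ we have $Q\ge(1-\eta)K$. Since $\eta$ is arbitrary in Lemma 3, $\mathbb EQ\ge(1-o(1))mN$. Then (5) gives $(\gamma+U)\mathbb EY\ge(1-o(1))kmN$, and (4) concludes.

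(b) If $F\le1$, then $\mathbb ES\le\mu$. By Proposition 5 and (4),

$$1-F\le\sqrt{\frac{2k\lambda}{\gamma N}}+o(\varepsilon). \tag{13}$$

Since $\ell\le C\lambda$, this is the required lower bound on $F$. Proposition 6 with $\eta\to0$ gives the matching upper bound.

(c) Otherwise there is a sequence with $N\to\infty$, $\log U=o(N)$ and $F\le1-\delta/2$. Inequality (13) holds along any such sequence, and its right side tends to zero. ◇

The factor $\sqrt N$ has a simple interpretation. The natural fluctuations of $Y$ have size $\sqrt N$, while translation raises $Y$ at a speed of order $N$. A favorable configuration is therefore used up in a time of about $N^{-1/2}$. In that time, the controller can try about $U/\sqrt N$ new ones.

## 4 Distribution control with exponential rates

### 4.1 Problem formulation

Let $\nu$ be a law on $\mathbb Z_{\ge0}$ with mean $\mu$ such that

$$ka_n\nu_n=\gamma(n+1)\nu_{n+1}\quad(n\ge0),\qquad a_0\ge a_1\ge\dots\ge0. \tag{14}$$

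These are the ultra-log-concave laws with $\nu_0>0$. The number $a_n$ is the mean mRNA count needed in cells with $n$ proteins. Summing (14) gives $\sum_na_n\nu_n=m$, and (2) becomes

$$\rho(\nu)=\sum_na_n\nu_n\log(a_n/m),$$

where terms with $a_n\nu_n=0$ are zero. A sequence of stationary regimes *maintains* $\nu$ if $N_n/N\to\nu_n$ in probability for every $n$. The constants $u_0>0$ and $\kappa>m$ remain fixed.

### 4.2 Fundamental limitations

**Theorem 8.** *If admissible controllers maintain a law $\nu$ satisfying (14), then*

$$\liminf_{N\to\infty}\frac{\log U}{N}\ge\rho(\nu).$$

*Proof.* Passing to a subsequence, we may assume that $N^{-1}\log U\to\rho_0<\infty$.

Fix $T>0$. For each $N$, move the time origin to a uniform random point of a sufficiently long averaging interval defining the regime. The law of the state at each time in $[0,T]$ is then within $o(1)$ of that in the regime, in total variation. In this proof, limits of random quantities are in probability.

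**Step 1. Time averages.** Under $\mathrm{Mult}_n$, the probability that some set of at most $\eta N$ cells contains at least $\delta N$ mRNAs is at most $2^{(1+\kappa)N}\eta^{\delta N}$. By (6), for every $\delta>0$ there is $\eta>0$ such that this event has probability $o(1)$ in the regime. In particular, $\mathbb E\max_iM_i=o(N)$.

Each $N_n$ makes unit jumps at rate $O(N)$. The convergence $N_n(t)/N\to\nu_n$ at fixed times is therefore uniform on $[0,T]$. The process $\sum_{j\le n}N_j$ has drift $\gamma(n+1)N_{n+1}-kK_n$ and a martingale part of size $O(\sqrt N)$. By (14),

$$\sup_{t\le T}\Big|\int_0^t\Big(\frac{K_n}{N}-a_n\nu_n\Big)dr\Big|\to0. \tag{15}$$

By the preceding paragraph, the cells at high protein levels contain a negligible amount of mRNA. So, for every bounded $f$,

$$\frac1T\int_0^T\overline{Mf(P)}\,dt\to\sum_na_n\nu_nf(n). \tag{16}$$

**Step 2. Protein reactions carry the mRNAs upward.** Let $J_n$ increase by $M_i$ when $P_i$ jumps from $n$ to $n+1$, and decrease by $M_i$ at the reverse jump. We claim that

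$$\inf_{0\le t\le t'\le T}\big(J_n(t')-J_n(t)\big)\ge-o(N). \tag{17}$$

It suffices to prove this with the upward increments reduced to $M_i\wedge2a_0$. The martingale part then has variance $o(N^2)$, because $\sum_iM_i^2\le\kappa N\max_iM_i$. For $x\ge0$ we have $x(x\wedge2a_0)\ge2a_nx-a_n^2$. The drift is therefore at least

$$k(2a_nK_n-a_n^2N_n)-\gamma(n+1)K_{n+1}.$$

By (14) and (15), the integral of this expression over $[t,t']$ equals

$$N(t'-t)\,ka_n\nu_n(a_n-a_{n+1})+o(N),$$

uniformly in $t,t'$. The leading term is nonnegative, which proves (17).

**Step 3. A family of supermartingales.** Let $(w_n)$ be positive, nonincreasing and constant for $n\ge L$, with $\sum_n\nu_nw_n<1$. Let $\tau$ be the first time at which $\overline{w_P}>1$. By Step 1, $\tau>T$ with probability $1-o(1)$.

Put $B(t)=\int_0^tu_2$. For fixed $\beta$, and as long as $B(t)\le\beta$, define

$$s(t)=e^{B(t)-\beta},\qquad Z^\beta(t)=\sum_iM_i(t)\log\big(1-s(t)+s(t)w_{P_i(t)}\big).$$

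The protein jumps contribute to $Z^\beta$ the amount

$$R^\beta(t)=-\sum_{n<L}\int_0^tg_n(s(r))\,dJ_n(r),\qquad g_n(s)=\log\frac{1-s+sw_n}{1-s+sw_{n+1}}.$$

Each $g_n(s(r))$ is nonnegative, bounded and nondecreasing in $r$. It is thus a positive mixture, of bounded mass, of indicators of intervals $(r,t]$. By (17), $R^\beta(t)\le o(N)$ simultaneously for all $\beta$ and $t$.

The process $\mathcal E^\beta=\exp(Z^\beta-Z^\beta(0)-R^\beta)$ does not change at protein jumps. Since $\dot s=u_2s$, the computation leading to (7) shows that mRNA degradation cancels the variation of $s$. The remaining drift is $Nu_1s(\overline{w_P}-1)\mathcal E^\beta$, which is nonpositive before $\tau$. Optional stopping at $B^{-1}(\beta)\wedge\tau\wedge T$, followed by the change of variable $\beta=B(t)$, gives

$$\mathbb E\int_0^{\tau\wedge T}\mathcal E^{B(t)}(t)\,dt\le\frac{UT}{u_0}.$$

**Step 4. Conclusion.** By the inequalities of Markov and Jensen, with probability $1-o(1)$,

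$$\frac1T\int_0^T\log\mathcal E^{B(t)}(t)\,dt\le\log(NU).$$

For $\beta=B(t)$ we have $Z^\beta(t)=N\,\overline{M\log w_P}$ and $Z^\beta(0)\le\kappa Nw_0e^{-u_0t}$. Divide by $N$ and use (16):

$$\sum_na_n\nu_n\log w_n\le\rho_0+\frac{\kappa w_0}{u_0T}.$$

Let $T\to\infty$. Finally, take

$$w_n=\frac{(1-\delta)(a_{n\wedge L}+\delta)}{\sum_j\nu_j(a_{j\wedge L}+\delta)},$$

and let $L\to\infty$ and $\delta\to0$. This gives $\rho(\nu)\le\rho_0$. ◇

### 4.3 A matching controller

A relay that waits for an average of $a_n$ mRNAs in the cells at level $n$ could be too expensive when the histogram is far from $\nu$. We avoid this by allocating mRNA according to the rank of a cell in the population.

Let $q_n=\sum_{j\le n}N_j/N$ and $q_n^*=\sum_{j\le n}\nu_j$, with $q_{-1}=q_{-1}^*=0$. Let $\Gamma:[0,1]\to[0,m]$ be continuous, with $\Gamma(0)=0$ and slope $a_n$ on $[q_{n-1}^*,q_n^*]$. Put

$$\alpha_n=\Gamma(q_n)-\Gamma(q_{n-1}),\qquad \mathcal H=\{K_n=\lfloor N\alpha_n\rfloor\text{ for all }n\}. \tag{18}$$

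**Theorem 9.** *Let $\nu$ satisfy (14), and let $U=e^{\rho_0N}$ with $\rho_0>\rho(\nu)$. The relay with the set (18), $v=u_0$ and $m'=m$ maintains $\nu$. Moreover, $\mathbb E\overline P$ and $\mathbb ES$ converge to the mean and the variance of $\nu$.*

*Proof.* **Step 1. The state is almost always in $\mathcal H$.** Fix $P$ with $\overline P\le C_0$. Only $O(\sqrt N)$ protein levels are occupied. For independent Poisson$(m)$ variables $M_i$, the $K_n$ are independent Poisson$(mN_n)$. Since $\sum_n\alpha_n=m$, the set $\mathcal H$ respects the load bound. Stirling's formula gives

$$\log\pi(\mathcal H)\ge-N\sum_{n:\,N_n>0}\alpha_n\log\frac{N\alpha_n}{mN_n}-O(\sqrt N\log N).$$

By Jensen's inequality on each interval $[q_{n-1},q_n]$, the sum is at most

$$\int_0^1\Gamma'\log(\Gamma'/m)=\rho(\nu).$$

Lemma 2, with $\zeta=\mathbf 1_{\mathcal H}$ and $b=1$, now yields

$$e^{N(\rho_0-\rho(\nu))-o(N)}\,\mathbb P(\mathcal H^c,\ \overline P\le C_0)\le CN^3.$$

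Together with Lemma 1, this gives $\mathbb P(\mathcal H^c)\le e^{-cN}$.

**Step 2. Convergence of the histogram.** We use the $\ell^1$ contraction familiar from monotone difference schemes [14]. Put $h_n=q_n-q_n^*$ and $d_n=\Gamma(q_n)-\Gamma(q_n^*)$. Thus $d_n$ is $h_n$ times a number in $[0,a_0]$. On $\mathcal H$, (14) gives

$$\mathcal Lh_n=-k(d_n-d_{n-1})+\gamma(n+1)(h_{n+1}-h_n)+O(1/N).$$

For fixed $n$, apply (3) to $(h_n^2+1/N)^{1/2}$. Both the second-order term and the smoothing error are $O(N^{-1/2})$. Hence

$$0\le k\big(\mathbb E|d_{n-1}|-\mathbb E|d_n|\big)+\gamma(n+1)\big(\mathbb E|h_{n+1}|-\mathbb E|h_n|\big)+o(1).$$

Take any subsequence along which $\mathbb E|h_n|\to x_n$ for all $n$. Summing over $n<L$ gives

$$\sum_{n<L}x_n\le Lx_L .$$

Since $\sum_n|h_n|\le\overline P+\mu$, the sequence $(x_n)$ is summable, and so $\liminf_LLx_L=0$. All the $x_n$ therefore vanish.

**Step 3. Convergence of the moments.** On $\mathcal H$ we have $K_n\le a_0N_n$. Write $(P)_j$ for the falling factorial. By (3) and Step 1,

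$$\gamma\,\mathbb E\overline{(P)_{j+1}}=k\,\mathbb E\overline{M(P)_j}\le ka_0\,\mathbb E\overline{(P)_j}+o(1).$$

By induction, each moment is bounded in $N$. The claim follows from Step 2 by uniform integrability. ◇

### 4.4 Example

Let $\nu$ be binomial with $L$ trials and success probability $1-F$, so that its Fano factor is $F\in(0,1)$. Then $a_n/m=(L-n)^+/(LF)$. If $X$ is binomial with parameters $L$ and $F$,

$$\rho(\nu)=\frac{\gamma}{k}\,L(1-F)\;\mathbb E\Big[\frac{X}{LF}\log\frac{X}{LF}\Big]\ \xrightarrow[L\to\infty]{}\ \frac{\gamma}{k}\,\frac{(1-F)^2}{2F}.$$

Take the values $k=0.06$ and $\gamma=0.0066$ used in [1]. A binomial law with large mean and $F=1/2$ has $\rho(\nu)\approx0.0275$. On the exponential scale, the degradation ceiling needed to maintain it doubles with roughly every 25 additional cells.

### 4.5 Concluding remarks

The lower bounds apply to every admissible controller, including those that measure only proteins. The matching relays need exact, delay-free measurements involving the mRNAs. They show that the bounds cannot be improved, and are not proposed as laboratory designs.

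Two cases are not settled. Theorem 7 gives no asymptotic equivalent in the window $\sqrt{N/\log N}\ll U\le N^{1/2+o(1)}$. Theorems 8 and 9 give the exact exponent for a prescribed histogram, but not the best exponent for a prescribed Fano factor when the histogram is left free.
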